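\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\re}{Re}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pen}{\mathrm{pen}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Order Recovery through Maximum Likelihood:\\ Quadratic Overfitting and the Failure of BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the Gaussian maximum likelihood fit of a state-space model of order $n$ to a trajectory of length $T$, generated by a stable linear system of lower order. Counting parameters suggests that the surplus states raise the log-likelihood by an amount linear in $n$. We prove that the gain is, up to constants, $n^2+n\log T$, for orders as large as a fixed fraction of $T$. The quadratic term has two consequences. First, maximum likelihood needs a number of samples exponential in the fitted order: once $n$ exceeds a multiple of $\log T$, the prediction error of the fitted model on new data is $e^{\Theta(n)}$. Second, BIC is inconsistent as soon as such orders are among the candidates, and the penalty needed to recover the order is quadratic. These results hold in finite time and for every true system, including scalar white noise fitted by ARMA models.
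\end{abstract}

\section{Introduction}

We consider the identification of a linear time-invariant (LTI) system of unknown order from a single noisy trajectory of length $T$. A learner with no prior bound on the order has to examine a range of orders that grows with $T$. Zheng, Jedra and Prouti\`ere \cite{zheng2025} showed that spectral methods can afford this: their Thresholded Ho-Kalman algorithm recovers the order in finite time, even when the Hankel window grows like a power of $T$. The classical alternative is to fit each order by maximum likelihood, or by the prediction error method, and to compare the fits with a criterion such as BIC \cite{schwarz1978,ljung1999}. This approach is computationally harder, but it is commonly regarded as the statistical benchmark.

In this work, we ask whether the benchmark also tolerates a growing range of orders. This depends on how much likelihood a model of order $n$ can gain by fitting noise. The standard criteria all charge a fixed price per parameter, and so presume that the gain is linear in $n$.

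We show that it is not. With high probability, the gain lies between two constant multiples of
$$n^2+n\log T,$$
simultaneously for all $n$ from the true order plus two up to a fixed fraction of $T$. The quadratic term comes from models that reproduce the noise in a narrow frequency band, to exponential accuracy, with fewer sinusoids than the band has Fourier frequencies. We then prove that any model achieving such a gain has an exponentially large prediction error. Together with a matching upper bound, this shows that the sample complexity of maximum likelihood with an overspecified order $n$ is $e^{\Theta(n)}$. Finally, we determine the penalty needed to recover the order. If the largest candidate order $\bar n$ exceeds a multiple of $\log T$, BIC returns an order proportional to $\bar n$, whatever the true system. Recovery requires a penalty of order $\bar n^2$ at $\bar n$, and a suitable quadratic penalty achieves it.

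\section{Related work}

Finite-time guarantees for the Ho-Kalman algorithm are given in \cite{oymak2019,sarkar2021}. The order can be bounded from below \cite{hokanson2018} or recovered \cite{djehiche2022,zheng2025} by thresholding Hankel singular values. Finite-time guarantees for prediction error methods \cite{stamouli2024} concern a fixed compact class of uniformly stable predictors.

The asymptotic theory of information criteria for linear systems is due mainly to Hannan \cite{hannan1979,hannan1980,hannan1981}, see also \cite{hannan1988}. Its standard theorems on the consistency of BIC keep the predictor poles at a fixed distance from the unit circle, and take a maximal order that is fixed or grows slowly. The likelihood ratio between fixed ARMA orders is studied in \cite{dacunha1999}. In other models, prior bounds on the order have turned out to be unnecessary: BIC is consistent without them for Markov chains \cite{csiszar2000} and for location mixtures \cite{gassiat2013}. We show that the analogous statement for linear systems is false when no stability margin is imposed.

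Two known effects are closest to our result. A sinusoid fitted to white noise gains a multiple of $\log T$, which dictates the penalty in harmonic regression \cite{kavalieris1994}. This is the source of our term $n\log T$, and we claim no novelty for that mechanism. Also, the likelihood over all Toeplitz covariance matrices can be unbounded, because the data may lie in the range of a singular one \cite{fuhrmann1988}. For white noise, this requires an order proportional to $T$. Our lower bound can be read as a localized and quantitative form of this degeneracy, which already appears at logarithmic orders. To our knowledge, the quadratic law, the exponential sample complexity and the resulting inconsistency of BIC are new. The classical tools used in the proofs are credited where they appear.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. A filter with coefficients $(\Psi_s)$ has frequency response $\Psi(\omega)=\sum_s\Psi_se^{-i\omega s}$. We fix an arbitrary $\epsilon\in(0,1)$. The letters $c$ (small) and $\kappa$, $T_0$ (large) denote positive constants that may change from line to line. They depend only on the true system, the input variance and $\epsilon$, and never on $T$ or on the fitted order.

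\subsection{Model and Assumptions}
A model $\theta=(A,B,C,K,\Sigma)$ of order $n$ is an LTI system in innovation form:
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,
\end{equation}
where $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^{d_u}$, $y_t\in\mathbb{R}^{d_y}$, and $(e_t)_{t\in\mathbb{Z}}$ is i.i.d. $\mathcal{N}(0,\Sigma)$. The input vanishes for $t\le 0$, and $x_1$ follows the stationary law induced by the noise. With $F=A-KC$, we let $\Theta_n$ be the set of models of order $n$ such that $\rho(A)<1$, $\rho(F)<1$ and $\Sigma\succ0$. Adding inactive states embeds $\Theta_n$ in $\Theta_{n+1}$.

We use the following standard fact on the steady-state Kalman filter \cite[Chapter 8]{kailath2000}. Consider a system of order $n$ with $\rho(A)<1$, driven by possibly correlated white Gaussian process and observation noises. If the spectral density of its output noise is positive definite at all frequencies, then its output has the same law as that of a model in $\Theta_n$ with the same $A,B,C$.

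\begin{assumption}\label{ass}
The data $(u_t,y_t)_{1\le t\le T}$ are generated by $\theta_\star\in\Theta_{n_\star}$, with $(A_\star,[B_\star\ K_\star])$ controllable and $(A_\star,C_\star)$ observable. The inputs $(u_t)_{t\ge1}$ are i.i.d. $\mathcal{N}(0,\sigma_u^2I)$ and independent of the noise.
\end{assumption}

This assumption is in force throughout. The stable systems of \cite{zheng2025} correspond to $K_\star=0$ and $\Sigma_\star=\sigma_z^2I$. We allow $d_u=0$ and $n_\star=0$. When $d_u=0$ and $d_y=1$, $\Theta_n$ describes the stationary invertible ARMA$(n,n)$ processes.

\subsection{Maximum likelihood and its penalized version}
Let $\ell_T(\theta)$ be the exact log-density of $(y_1,\dots,y_T)$ given the inputs. The predictor of $\theta$ is $\hat x_{t+1}=F\hat x_t+Bu_t+Ky_t$, with residuals $r_t=y_t-C\hat x_t$. The prediction error criterion with estimated initial state is
$$\bar\ell_T(\theta)=\max_{\hat x_1}\ -\frac12\sum_{t=1}^T\left(r_t^\top\Sigma^{-1}r_t+\log\det(2\pi\Sigma)\right).$$
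The expression being maximized is the log-density given $x_1=\hat x_1$. The exact likelihood averages this density over $x_1$, so $\ell_T\le\bar\ell_T$. All our results hold for both criteria, and $\cL_T$ denotes either of them. Define the \emph{gain}
$$\lambda_T(\theta)=2\left(\cL_T(\theta)-\ell_T(\theta_\star)\right),\qquad \Lambda_T(n)=\sup_{\theta\in\Theta_n}\lambda_T(\theta).$$
Given a maximal order $\bar n$, the procedure has two steps.
\begin{itemize}
\item[(i)] For each $n\le\bar n$, select a \emph{fitted model} $\hat\theta_n$. As the supremum may not be attained, this means any $\theta\in\Theta_n$ with $\cL_T(\theta)\ge\sup_{\Theta_n}\cL_T-1$.
\item[(ii)] Return $\hat n\in\argmax_{0\le n\le\bar n}\{\Lambda_T(n)-\pen(n)\}$ and $\hat\theta_{\hat n}$, where $\pen(n)=\alpha n+\beta n^2$ with $\alpha,\beta\ge0$. The unknown term $\ell_T(\theta_\star)$ does not affect this choice.
\end{itemize}
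BIC corresponds to $\alpha=(d_u+2d_y)\log T$ and $\beta=0$. AIC and the Hannan--Quinn criterion have $\beta=0$ and a smaller $\alpha$.

To evaluate a model, we run its predictor from $\hat x'_1=0$ on an independent trajectory $(u',y')$ of the true system started at rest. Its \emph{excess prediction error} is
$$\cE_T(\theta)=\mathbb{E}\,\big\|\Sigma_\star^{-1/2}(y'_T-C\hat x'_T)\big\|^2-d_y .$$
This quantity increases with $T$ towards the excess error in steady state.

\section{Fitting white noise}

In this section, we present the two results on white noise from which the quadratic law follows. The Fourier transform writes any signal of length $P$ as a sum of $P$ complex sinusoids. The first result states that, for white noise, a fixed fraction of the frequencies in any band can be removed if the others are slightly shifted.

\begin{proposition}\label{prop:interp}
There are universal constants $\eta\in(0,\frac1{10})$, $c_0>0$ and $b_0$ such that the following holds. Let $\xi_0,\dots,\xi_{P-1}$ be i.i.d. $\mathcal{N}(0,1)$, and let $\omega_k=2\pi k/P$ for $0\le k<P$. Let $I\subset(0,\pi)$ be an interval that contains $b\ge b_0$ of these frequencies. With probability at least $1-e^{-c_0b}$, there exist a set $J\subset\{k:\omega_k\in I\}$ with $|J|\ge\eta b$, real numbers $\omega'_k$ and complex numbers $a_k$ such that
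$$\xi_t=\sum_{k\notin J}a_ke^{i\omega'_kt}\quad(0\le t<P),\qquad|\omega'_k-\omega_k|\le\frac1{2P},\qquad\sum_{k\notin J}|a_k|^2\le\frac{9\|\xi\|^2}{P}.$$
\end{proposition}

Prony's method needs only about $P/2$ exponentials, but these are damped or growing. Here the frequencies stay real, so the sinusoids can be part of a stationary model.

The second result limits the accuracy to which stable filters can cancel white noise. Write $d=d_y$ and $m=d_u+d_y$, and let $w_1,\dots,w_T$ be i.i.d. $\mathcal{N}(0,I_m)$. Let $\cH_N$ be the set of pairs of power series $(h,g)=(p/q,\tilde p/q)$, where $p$, $\tilde p$, $q$ are real polynomials of degree at most $N$ with values in $\mathbb{R}^{d\times m}$, $\mathbb{R}^d$ and $\mathbb{R}$. We require that $p(0)=0$, $q(0)=1$, and that $q$ has no zero in the closed unit disc. Define the $T\times d$ matrix $X(h,g)$ through its rows $X_t$, and the energy of $h$, by
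$$X_t=\sum_{k=1}^{t-1}h_kw_{t-k}+g_{t-1},\qquad\cE(h)=\sum_{k<T}\|h_k\|_F^2 .$$

\begin{proposition}\label{prop:cancel}
If $T\ge T_0$, then with probability at least $1-T^{-4}$, for all $1\le N\le cT$ and all $(h,g)\in\cH_N$,
$$\cE(h)\le e^{\kappa N}\,T^{\epsilon-1}\,\|X(h,g)\|_F^2 .$$
\end{proposition}

Clearing denominators gives such a bound with a factor $T^{O(N)}$ in place of $e^{\kappa N}$. That would lose a factor $\log T$ in the quadratic law, and would not locate the transition at $n\asymp\log T$.

\section{Maximum likelihood from a single trajectory}

\subsection{Bounds on the likelihood gain}

\begin{proposition}\label{prop:lower}
There is a universal integer $\kappa_1$ such that if $T\ge T_0$, then with probability at least $1-T^{-3}$:\\
(i) $\Lambda_T(n_\star+2k)\ge\frac k2\log T$ for all integers $1\le k\le\log^2T$;\\
(ii) $\Lambda_T(n_\star+\kappa_1L)\ge L^2-\kappa L\log T$ for all integers $\kappa\log T\le L\le cT$.
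\end{proposition}

The model behind (ii) is built as follows. A band-stop filter of order $2L$ lowers the noise spectrum to about $e^{-L}$ on a band that contains $O(L)$ Fourier frequencies. The data in this band are then explained by the sinusoids of Proposition \ref{prop:interp}, at a cost of $O(\log T)$ each. There are too few of them to fill the band. Hence the covariance matrix of the model has $L$ eigenvalues of order $e^{-L}$ or less, and its log-determinant falls by about $L^2$.

\begin{proposition}\label{prop:upper}
If $T\ge T_0$, then with probability at least $1-T^{-3}$, for all $n\le cT$ and all $\theta\in\Theta_n$, with $N=n+n_\star+1$:\\
(i) $\lambda_T(\theta)\le\kappa N\log(T+\cE_T(\theta))$;\\
(ii) $\lambda_T(\theta)\le\kappa N(N+\log T)$;\\
(iii) if $\lambda_T(\theta)\ge-2$, then $\cE_T(\theta)\le e^{\kappa N}T^{\epsilon-1}$;\\
(iv) if $n<n_\star$, then $\lambda_T(\theta)\le-cT$.
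\end{proposition}

Statement (i) shows that parameter counting is valid, up to a constant, among models whose prediction error is polynomial in $T$. A larger gain can only be obtained with a worse predictor.

\subsection{The quadratic law}

\begin{theorem}\label{thm:main}
If $T\ge T_0$, then with probability at least $1-T^{-2}$, the following hold for all $n\le cT$ and all fitted models $\hat\theta_n$.\\
{\it (a) Likelihood gain.} If $n\ge n_\star+2$, then
$$c\,(n^2+n\log T)\le\Lambda_T(n)\le\kappa\,(n^2+n\log T).$$
{\it (b) Prediction error, upper bound.} If $n\ge n_\star$, then $\cE_T(\hat\theta_n)\le\kappa e^{\kappa n}\,T^{\epsilon-1}$.\\
{\it (c) Prediction error, lower bound.} If $n\ge\kappa\log T$, then $\cE_T(\hat\theta_n)\ge e^{cn}$.
\end{theorem}

Statements (b) and (c) identify a transition at $n\asymp\log T$. When $n_\star\le n=o(\log T)$, the excess error is at most $T^{-1+o(1)}$, with no stability margin imposed. Beyond a multiple of $\log T$, it is $e^{\Theta(n)}$. In terms of sample size, for a large fitted order $n$, the error is at least $e^{cn}$ whenever $n/c\le T\le e^{n/\kappa}$, and it is small once $T\ge e^{\kappa' n}$ for a large enough constant $\kappa'$. The sample complexity is thus exponential in $n$, although the class has $O(n)$ identifiable parameters and contains the true system.

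\section{Order recovery by penalized likelihood}

Next, we determine which penalties recover the order.

\begin{theorem}\label{thm:order}
Let $T\ge T_0$ and $n_\star\le\bar n\le cT$. With probability at least $1-T^{-2}$, the following hold.\\
{\it (a) Failure below the quadratic scale.} If $\bar n\ge\kappa\log T$ and $\pen(\bar n)\le c\bar n^2$, then
$$\hat n\ge c\bar n\qquad\text{and}\qquad\cE_T(\hat\theta_{\hat n})\ge e^{c\bar n}.$$
In particular, this is the case for BIC, AIC and the Hannan--Quinn criterion as soon as $\bar n$ exceeds a large enough multiple of $\log T$.\\
{\it (b) Recovery above the quadratic scale.} If $\pen(\bar n)\ge\kappa\bar n^2$, $\alpha\ge\kappa\log T$ and $\alpha+\beta\le cT$, then $\hat n=n_\star$.
\end{theorem}

By the Borel--Cantelli lemma, if $\bar n/\log T\to\infty$ and $\bar n=o(T)$, then the order selected by BIC and the prediction error of the selected model both tend to infinity almost surely. In this regime, a linear penalty can only succeed if it charges a multiple of $\bar n$ per state. On the other hand, the choice $\pen(n)=(n^2+n\log T)\log\log T$ with $\bar n=\lfloor T/\log T\rfloor$ is strongly consistent, and uses no prior knowledge of the system.

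The theorem also separates likelihood methods from spectral methods. Take a system as in \cite{zheng2025}, with a known noise level and a known bound on its $H_\infty$ norm. By Theorem 5.3 of that paper, Thresholded Ho-Kalman with window $\lceil T^{1/3}\rceil$ recovers $n_\star$ with probability at least $1-T^{-2}$ for large $T$. On the same data and with $\bar n=\lceil T^{1/3}\rceil$, BIC returns an order of at least $cT^{1/3}$.

\section{Conclusion}

We determined, up to constants, the likelihood that a linear state-space model gains by fitting noise. The gain is quadratic in the order. As a result, maximum likelihood has exponential sample complexity in the fitted order, and BIC fails beyond logarithmic orders.

Our lower bounds concern global maximizers, which a local search may never reach. The constants are far from optimized, and we make no claim about the sample sizes at which the effect becomes visible. The lower bounds also rely on a fitted noise model and on an unknown initial state: they do not cover classes restricted to $K=0$, or the prediction error method with $\hat x_1$ fixed to zero. It remains open whether $\Lambda_T(n)/n^2$ has a limit when $\log T\ll n\ll T$.

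\appendix

\section{Proofs}

Throughout, $T\ge T_0$. We change the input and output coordinates so that $\sigma_u=1$ and $\Sigma_\star=I$. This leaves $\lambda_T$ and $\cE_T$ unchanged.

\subsection{Proof of Proposition \ref{prop:interp}}

Let $z_k=e^{i\omega_k}$ and $Y_k=P^{-1/2}\sum_t\xi_tz_k^{-t}$. The $Y_k$ with $\omega_k\in I$ are i.i.d. standard complex Gaussian variables. For a polynomial $v(z)=\sum_{t<P}v_tz^t$, Fourier inversion gives
\begin{equation}\label{eq:pair}
\xi[v]:=\sum_t\xi_tv_t=P^{-1/2}\sum_kY_kv(z_k).
\end{equation}
Define $\ct(s)=\frac\pi P\cot\frac{\pi s}P$. For $0<|s|\le P/2$, we have $|\ct(s)|\le1/|s|$ and $|\ct'(s)|\le3/s^2$. For fixed $s$, $\ct(s)\to1/s$ as $P\to\infty$.

\medskip\noindent{\it Step 1: choice of $J$.} Let $D\ge22$ be an integer and $\delta\in(0,1)$, both universal and chosen below. Let $J$ be the set of multiples $j$ of $D$ such that $\omega_j,\dots,\omega_{j+5}\in I$ and each coordinate of $(Y_j,\dots,Y_{j+5})$ is within $\delta$ of the corresponding coordinate of $(0,0,1,1,i,i)$. For $b_0$ large, there are at least $b/(2D)$ candidates. They belong to $J$ independently, with a common probability that is positive and depends only on $\delta$. Hence $|J|\ge\eta b$ with probability at least $1-e^{-c_0b}$.

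For $j\in J$, consider the real-linear map from $\mathbb{R}^5$ to $\mathbb{R}\times\mathbb{C}^2$ given by
$$(\mu_s)_{s=1}^5\mapsto\Big(\sum_s\mu_s,\ \sum_s\mu_sY_{j+s},\ \sum_s\mu_s(Y_{j+s}-Y_j)\ct(s)\Big).$$
As $\delta\to0$ and $P\to\infty$, its last two components tend to $(\mu_2+\mu_3)+i(\mu_4+\mu_5)$ and $(\frac{\mu_2}2+\frac{\mu_3}3)+i(\frac{\mu_4}4+\frac{\mu_5}5)$. The limiting map is invertible. So there is a universal $\kappa_0$ such that, for $\delta$ small and $b_0$ large, each $(0,0,\zeta_j)$ has a unique preimage, of $\ell_1$ norm at most $\kappa_0|\zeta_j|$. Denote this preimage by $(\mu_{j+1},\dots,\mu_{j+5})$ and call it block $j$. Set $\mu_k=0$ outside the blocks.

\medskip\noindent{\it Step 2: a linear system.} We choose $(\zeta_j)_{j\in J}$ so that
\begin{equation}\label{eq:loewner}
Y_j+\sum_{k:\mu_k\ne0}\mu_k(Y_k-Y_j)\ct(k-j)=0\qquad\text{for all }j\in J.
\end{equation}
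This is a Loewner system, as in rational interpolation \cite{antoulas1986}, with the unknowns constrained to be real. Block $j$ contributes $\zeta_j$ to the sum. In a block $j'\ne j$, the numbers $\mu_k(Y_k-Y_j)$ sum to zero, so we may replace $\ct(k-j)$ by $\ct(k-j)-\ct(j'-j)$. This difference is at most $60/|j-j'|^2$ in modulus, and $|Y_k-Y_j|\le3$. Block $j'$ thus contributes at most $180\kappa_0|\zeta_{j'}|/|j-j'|^2$. For $D$ large, (\ref{eq:loewner}) therefore reads $\zeta+\mathcal{A}\zeta=-(Y_j)_{j\in J}$, where $\mathcal{A}$ is real-linear and has norm at most $1/2$ for the maximum norm. It has a solution with $\max_j|\zeta_j|\le2\delta$.

\medskip\noindent{\it Step 3: the frequencies.} Define
$$\psi(z)=1+\frac{\pi i}P\sum_k\mu_k\frac{z+z_k}{z-z_k},\qquad Q(z)=(z^P-1)\psi(z).$$
Then $Q$ is a polynomial of degree at most $P$, and $\psi(e^{2\pi is/P})=1+\sum_k\mu_k\ct(s-k)$ is real for real $s$. Let $k$ be in block $j$ with $\mu_k\ne0$, and take $s=k\pm\frac1{4\pi}$. Block $j$ contributes at most $8\pi\kappa_0\delta$ to the last sum. Any other block $j'$ has zero sum, and so contributes at most $120\kappa_0\delta/|j-j'|^2$. For $\delta$ small, $\psi$ is thus positive at both points. It tends to $-\infty$ on one side of $s=k$, so it has a zero $e^{i\omega'_k}$ with $|\omega'_k-\omega_k|\le\frac1{2P}$. When $\mu_k=0$, set $\omega'_k=\omega_k$. The $P$ points $e^{i\omega'_k}$ are distinct roots of the nonzero polynomial $Q$, so they are simple roots.

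\medskip\noindent{\it Step 4: the amplitudes.} Let $V=(e^{i\omega'_kt})_{t,k}$ and $V_0=(z_k^t)_{t,k}$. Following \cite{duffin1942}, write
$$V-V_0=\sum_{l\ge1}\frac1{l!}\diag\big((it)^l\big)\,V_0\,\diag\big((\omega'_k-\omega_k)^l\big).$$
Its norm is at most $(e^{1/2}-1)\sqrt P$, so the singular values of $V$ are at least $\sqrt P/3$. Hence $\xi=Va$ with $\|a\|^2\le9\|\xi\|^2/P$.

It remains to show that $a_j=0$ for $j\in J$. Let $v(z)=Q(z)/(z-z_j)$. From $\xi=Va$, we get $\xi[v]=a_jQ'(z_j)$, with $Q'(z_j)\neq0$. On the other hand, $v(z_j)=Pz_j^{-1}\psi(z_j)$, and for $k\ne j$,
$$v(z_k)=\frac{2\pi i\mu_k}{z_k-z_j}=Pz_j^{-1}\mu_k\Big(\ct(k-j)-\frac{i\pi}P\Big).$$
We insert these values in (\ref{eq:pair}), and use $\sum_k\mu_kY_k=0$ and $\psi(z_j)=1-\sum_k\mu_k\ct(k-j)$. This shows that $\xi[v]$ is $\sqrt Pz_j^{-1}$ times the left-hand side of (\ref{eq:loewner}), which is zero.\hfill$\Box$

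\subsection{Proof of Proposition \ref{prop:cancel}}

We combine a net with a small-ball estimate, as is usual for least singular values \cite{rudelson2009}. Let $\nu=dm+2d+1$. By the \emph{coefficients} of $(h,g)$, we mean the entries of $h_k$ and $g_k$ for $k<T$.

\begin{lemma}\label{lem:net}
Let $1\le N\le T$ and $0<\delta\le1\le U$. Let $\mathcal{S}\subset\cH_N$ be a set of pairs whose coefficients lie in $[-U,U]$. Then $\mathcal{S}$ contains a $\delta$-net, for the maximum norm on coefficients, of size at most $(T^3U/\delta)^{\nu N}$.
\end{lemma}

\noindent{\it Proof.} Each coefficient is a polynomial of degree at most $T$ in the at most $\nu N$ parameters of $(p,\tilde p,q)$. Subtracting from it each multiple of $\delta$ in $[-U,U]$ gives at most $3d(m+1)TU/\delta$ polynomials in total. By Warren's theorem \cite{warren1968}, in the form given in \cite{goldberg1995}, $s\ge l$ polynomials of degree at most $T$ in $l$ real variables take at most $(8eTs/l)^l$ sign patterns in $\{-,0,+\}^s$. Two pairs with the same pattern are within $\delta$ of each other. We keep one element of $\mathcal{S}$ for each pattern that occurs.\hfill$\Box$

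\begin{lemma}\label{lem:det}
Let $M\ge4$ and $1\le N\le T/(4M)$. Let $f=\sum_kf_kz^k\ne0$ be a ratio of real polynomials of degree at most $N$, with no pole in the closed unit disc. Let $\mathbf{T}_f=(f_{s-t})$ be the associated $T\times T$ lower triangular Toeplitz matrix. For all $\lambda>0$,
$$\log\det(I+\lambda\mathbf{T}_f\mathbf{T}_f^\top)\ge\frac{MN}4\log\Big(\lambda T\sum_{k<T}f_k^2\Big)-4M^2N^2 .$$
\end{lemma}

\noindent{\it Proof.} Let $a=MN/T\le1/4$, $r=1-a$, $r'=1-2a$, $\mu=\lambda r^{2T}$ and $\tilde f(z)=f(rz)$. The function $\varphi=\log(1+\mu|f|^2)$ is nonnegative and subharmonic in the unit disc. Let $\mathcal{I}$ be its mean on $|z|=r$. On $|z|=r'$, its mean is at most $\mathcal{I}$ and, by the Poisson formula, its maximum is at most $2\mathcal{I}/a$.

We first compare the two circles by a Bernstein--Walsh argument. Write the denominator of $f$ as $\prod_{j=1}^N(1-\zeta_jz)$ with $|\zeta_j|<1$, and let
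$$\mathcal{B}(z)=\prod_{j=1}^N\frac{r'(1-\zeta_jz)}{z-r'^2\bar\zeta_j}.$$
Then $|\mathcal{B}|=1$ on $|z|=r'$, and $f\mathcal{B}$ is analytic on $|z|\ge r'$, including at infinity. On $|z|=r$, we have $|1-\zeta_jz|\ge a$, so
$$r\,|z-r'^2\bar\zeta_j|=|r^2-r'^2\zeta_jz|\le2a+|1-\zeta_jz|\le3|1-\zeta_jz|.$$
Thus $|\mathcal{B}|\ge(rr'/3)^N\ge8^{-N}$ on that circle. The maximum principle gives $\max_{|z|=r}|f|\le8^N\max_{|z|=r'}|f|$, and therefore $\max_{|z|=r}\varphi\le5N+2\mathcal{I}/a$.

The matrix $\mathbf{T}_{\tilde f}$ is the conjugate of $\mathbf{T}_f$ by $\diag(r^t)$, so its singular values are at most $r^{-T}$ times those of $\mathbf{T}_f$. The $T\times T$ Toeplitz matrix with symbol $1+\mu|\tilde f|^2$ equals $I+\mu\mathbf{T}_{\tilde f}\mathbf{T}_{\tilde f}^\top+\mu WW^\top$. Here $W=(\tilde f_{t+j})_{0\le t<T,\,j\ge1}$ is a Hankel matrix of rank at most $N$ and norm at most $\max_{|z|=r}|f|$. By Szeg\H{o}'s inequality \cite{grenander1958}, the log-determinant of a $T\times T$ Toeplitz matrix with positive symbol is at least $T$ times the mean of the logarithm of the symbol. Hence
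$$\log\det(I+\lambda\mathbf{T}_f\mathbf{T}_f^\top)\ge\log\det(I+\mu\mathbf{T}_{\tilde f}\mathbf{T}_{\tilde f}^\top)\ge T\mathcal{I}-N\max_{|z|=r}\varphi\ge\frac{T\mathcal{I}}2-5N^2 .$$

Finally, let $s=2\mathcal{I}/a$. By convexity, $\mu|f|^2=e^\varphi-1\le\varphi\,(e^s-1)/s$ on $|z|=r'$. Averaging over this circle gives $\mu\sum_kf_k^2r'^{2k}\le\frac a2e^{s}$. Since $(rr')^{2T}\ge e^{-12MN}$ and $2/a\ge Te^{-MN}$, we obtain $s\ge\log(\lambda T\sum_{k<T}f_k^2)-13MN$. We conclude using $T\mathcal{I}/2=MNs/4$ and $\frac{13}4M^2+5\le4M^2$.\hfill$\Box$

\medskip
We now prove the proposition. Except with probability $e^{-cT}$, each of the $m$ coordinate sequences of $(w_t)_{t\le T}$ has squared norm at most $2T$. Call this event $\mathcal{G}$. On $\mathcal{G}$,
\begin{equation}\label{eq:lip}
\|X_t-g_{t-1}\|\le T\sqrt{\cE(h)},\qquad\|X(h,g)-X(h',g')\|_F\le T^2\delta,
\end{equation}
where the second bound holds if the coefficients of the two pairs differ by at most $\delta$.

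Let $M=16(6\nu+5)/\epsilon$, $N\le T/(4M)$ and $\delta=T^{-\epsilon/2}e^{-16MN}/(4dm)$. By homogeneity, it suffices to exclude pairs with $T\cE(h)=1$ and $\|X\|_F\le\delta$. On $\mathcal{G}$, such a pair has coefficients in $[-T,T]$. Apply Lemma \ref{lem:net}, with precision $\delta/T^2$, to the deterministic set of all pairs with $T\cE(h)=1$ and coefficients in $[-T,T]$. The net has at most $(T^6/\delta)^{\nu N}$ points, and one of them must satisfy $\|X\|_F\le2\delta$.

Fix a point of the net. Some entry $f$ of $h$ satisfies $T\sum_{k<T}f_k^2\ge1/(dm)$. The corresponding column $Y$ of $X$ is Gaussian, with covariance at least $\mathbf{T}_f\mathbf{T}_f^\top$. Whatever its mean, with $\lambda=1/(4\delta^2)$, Lemma \ref{lem:det} gives
$$\mathbb{P}(\|Y\|\le2\delta)\le e^{1/2}\,\mathbb{E}e^{-\lambda\|Y\|^2/2}\le2\det(I+\lambda\mathbf{T}_f\mathbf{T}_f^\top)^{-1/2}\le2\left(4dm\,\delta^2e^{16MN}\right)^{MN/8}.$$
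The right-hand side equals $2(\delta T^{-\epsilon/2})^{MN/8}$. As $M\ge8\nu$, the union bound over the net is at most $2T^{6\nu N-\epsilon MN/16}=2T^{-5N}$. Summing over $N$ completes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:lower}}

Let $H(\omega)=I+C_\star(e^{i\omega}I-A_\star)^{-1}K_\star$. The impulse responses of $H$ and of $H^{-1}=I-C_\star(e^{i\omega}I-F_\star)^{-1}K_\star$ decay geometrically. Let $\tilde y\in\mathbb{R}^{Td}$ be the observed output minus the true response to the input. It is the output of $H$ driven by $e$, and its covariance satisfies $\Gamma_\star\succeq cI$. Let $\mathbf{e}_1$ be the first basis vector of $\mathbb{R}^d$, and let $\xi_t=\mathbf{e}_1^\top e_t$.

For $\Gamma\succeq0$, write $\|y\|_\Gamma^2=\sup_b\,(2b^\top y-b^\top\Gamma b)$. This equals $y^\top\Gamma^{-1}y$ if $\Gamma\succ0$. It is nonincreasing in $\Gamma$, and
\begin{equation}\label{eq:sub}
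\|y+y'\|^2_{\Gamma+\Gamma'}\le\|y\|^2_\Gamma+\|y'\|^2_{\Gamma'},\qquad\|Va\|^2_{VV^\top}\le\|a\|^2 .
\end{equation}

Our candidate models keep the true response to the input, but drive $H$ with another stationary Gaussian process $v$. This process is the sum of a process with $n'$ states and positive definite spectral density, and of $k$ independent sinusoids. A sinusoid of variance $\sigma^2$ is $\re(ae^{i\omega t})\mathbf{e}_1$, where the real and imaginary parts of $a$ are independent $\mathcal{N}(0,\sigma^2)$ variables. Let $\Gamma\succ0$ be the covariance of $\tilde y$ under the candidate, and let $\Gamma_s$ be the part due to the sinusoids. The covariance function $\sigma^2\cos\omega t$ is the limit, as $r\uparrow1$, of $\sigma^2r^{|t|}\cos\omega t$, which is realized by a stable system with two states. By the fact recalled in Section 3.2, the continuity of the Gaussian density in $\Gamma$, and $\cL_T\ge\ell_T$,
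\begin{equation}\label{eq:cand}
\Lambda_T(n_\star+n'+2k)\ge\|\tilde y\|^2_{\Gamma_\star}-\|\tilde y\|^2_\Gamma-\log\det(\Gamma_\star^{-1}\Gamma).
\end{equation}
This inequality is deterministic, so the frequencies may be chosen from the data.

\medskip\noindent{\bf Proof of (i).} Project $(\xi_t)_{1\le t\le T}$ on the planes of sinusoids with frequencies $2\pi j/T\in(0,\pi)$. The squared norms of the projections are i.i.d. $\chi^2_2$. With probability at least $1-T^{-4}$, more than $\log^2T$ of them exceed $\log T$ and none exceeds $12\log T$. Let $s_t=\sum_j\re(a_je^{i\omega_jt})\mathbf{e}_1$, $t\in\mathbb{Z}$, be the sum of the $k$ largest projections. With norms taken over $1\le t\le T$,
$$\langle e,s\rangle=\|s\|^2=\frac T2\sum_j|a_j|^2\ge k\log T,\qquad\sup_t\|s_t\|\le T^{-1/3}.$$
Let $v$ be standard white noise plus sinusoids of variance $100/T$ at these $k$ frequencies. Then $\Gamma=\Gamma_\star+\Gamma_s$ and $\log\det(\Gamma_\star^{-1}\Gamma)\le\tr(\Gamma_\star^{-1}\Gamma_s)\le\kappa k$. Let $y^s$ be the steady-state response of $H$ to $s$. By (\ref{eq:sub}), $\|\tilde y\|^2_\Gamma\le\|\tilde y-y^s\|^2_{\Gamma_\star}+\|s\|^2/50$.

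Let $\mathbf{H}$ be the lower triangular block Toeplitz matrix of $H$, which has determinant one. Let $O$ have block rows $C_\star F_\star^{t-1}$, and let $S$ be the covariance of $x_1$. Then
\begin{equation}\label{eq:innov}
\mathbf{H}^{-1}\tilde y=e+Ox_1,\qquad\Gamma_\star=\mathbf{H}(I+OSO^\top)\mathbf{H}^\top,\qquad\|O\|\le\kappa .
\end{equation}
Similarly $\mathbf{H}^{-1}y^s=s+Ox'$, where $\|x'\|+\|O^\top s\|\le\kappa T^{-1/3}$. Moreover, $(I+OSO^\top)^{-1}=I-OS'O^\top$ with $0\preceq S'\preceq S$, and $\|x_1\|+\|O^\top e\|\le\log T$ with probability at least $1-T^{-4}$. Expand $\|\tilde y\|^2_{\Gamma_\star}-\|\tilde y-y^s\|^2_{\Gamma_\star}$. Every term other than $2\langle e,s\rangle-\|s\|^2$ contains a factor $x'$ or $O^\top s$, so the difference is at least $\|s\|^2-1$. The right-hand side of (\ref{eq:cand}) is thus at least $\frac{49}{50}k\log T-\kappa k-1\ge\frac k2\log T$.

\medskip\noindent{\bf Proof of (ii).} Fix $L$ with $\kappa\log T\le L\le cT$. With $\eta$ from Proposition \ref{prop:interp}, set
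$$\gamma=\frac\eta{16},\qquad\Delta=\frac{50L}{\gamma^2T},\qquad I_s=\Big[\frac\pi2-s\Delta,\ \frac\pi2+s\Delta\Big],\qquad p=\Big\lfloor\frac{\gamma T}L\Big\rfloor .$$
We take $c$ small enough that $\Delta\le1/100$.

\medskip\noindent{\it Step 1: filters.} Let $\mathcal{D}(\omega)=\frac1p\sum_{t=0}^{p-1}e^{-i\omega t}$. Since $p\ge\gamma T/(2L)$,
\begin{equation}\label{eq:dir}
|\mathcal{D}(\omega)|\le\frac\pi{p|\omega|}\le\frac{2\pi}{50}\le e^{-2}\qquad\text{for }\gamma\Delta\le|\omega|\le\pi .
\end{equation}
The coefficients of $\mathcal{D}^L$ sum to one and there are at most $T$ of them, so the mean of $|\mathcal{D}|^{2L}$ is at least $1/T$. Dividing by this mean gives a nonnegative kernel of mean one and degree at most $\gamma T$. It is at most $Te^{-4L}\le e^{-3L}$ outside $[-\gamma\Delta,\gamma\Delta]$. Let $\phi_+$ be the convolution of this kernel with the indicator of $I_{11}$, and let $\phi(\omega)=\phi_+(\omega)+\phi_+(-\omega)$. Then $0\le\phi_+\le\phi\le1$, and $\phi$ has mean $22\Delta/\pi$. Moreover, $\phi_+\ge1-e^{-3L}$ on $I_{10}$ and $\phi_+\le e^{-3L}$ outside $I_{12}$.

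Define the Butterworth band-stop spectrum
$$f(\omega)=\frac{\cos^{2L}\omega}{\cos^{2L}\omega+(3\Delta)^{2L}} .$$
We have $f\le9^{-L}$ on $I_1$. Outside $\pm I_{10}$, $|\cos\omega|\ge9\Delta$ and so $f\ge1-9^{-L}$. Hence $(1-\phi)^2\le f+e^{-L}$ everywhere.

\medskip\noindent{\it Step 2: the candidate.} Let $T'=\lceil2\gamma T\rceil$. Apply Proposition \ref{prop:interp}, with $I=I_1$, to $\xi_t$ on the window $1-T'\le t\le T+T'$, of length $P\le(1+5\gamma)T$. The shift of the time origin only changes the phases of the $a_k$. Here $|b-\Delta P/\pi|\le1$, so $b\ge L$. With probability at least $1-T^{-5}$, we obtain $\xi_t=\sum_{k\notin J}a_ke^{i\omega'_kt}$ on the window, with $\sum_k|a_k|^2\le18$ and hence $\sum_k|a_k|\le6\sqrt T$. Let $\Omega$ be the set of frequencies $\omega'_k$, $k\notin J$, that lie in $I_{12}$. Then
\begin{equation}\label{eq:count}
|\Omega|\le8\Delta T+3,\qquad|\Omega\cap I_1|\le(1-\eta)b+2\le(1-11\gamma)\frac{\Delta T}\pi+3 .
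\end{equation}
Let $v$ be the sum of a process with spectral density $\diag(f,1,\dots,1)+2e^{-L}I$ and of sinusoids of variance one at the frequencies in $\Omega$. The function $f+2e^{-L}$ is a ratio of positive trigonometric polynomials of degree $2L$, so we can take $n'=2L$. As $\Delta T=50L/\gamma^2$, we have $n'+2|\Omega|\le\kappa_1L$ for a universal $\kappa_1$.

\medskip\noindent{\it Step 3: the quadratic form.} Write $\tilde y=y^a+y^b$, where $y^a$ is the output of $H\diag(1-\phi,1,\dots,1)$ driven by $e$. Then $y^b_t=2\re\sum_s\Psi_s\xi_{t-s}$, where $\Psi(\omega)=\phi_+(\omega)H(\omega)\mathbf{e}_1$. As $\phi_+$ has degree at most $\gamma T$, the $\Psi_s$ with $|s|>T'$ involve only lags of $H$ beyond $\gamma T$. For $c$ small, this gives $\sum_{|s|>T'}\|\Psi_s\|\le e^{-3L}$. Define
$$y^s_t=2\re\sum_{\omega'_k\in\Omega}a_k\Psi(\omega'_k)e^{i\omega'_kt},\qquad y^r=y^b-y^s .$$
For $1\le t\le T$, the representation of $\xi$ on the window yields
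$$y^r_t=2\re\bigg[\sum_{|s|>T'}\Psi_s\xi_{t-s}-\sum_{|s|>T'}\Psi_s\sum_{k\notin J}a_ke^{i\omega'_k(t-s)}+\sum_{k\notin J,\ \omega'_k\notin I_{12}}a_k\Psi(\omega'_k)e^{i\omega'_kt}\bigg].$$
By Markov's inequality, with probability at least $1-Te^{-2L}$, the norms of the first term sum over $t$ to at most $e^{-L}$. The other two terms have norm at most $\kappa\sqrt Te^{-3L}$. Hence $\|y^r\|\le3e^{-L}$.

Let $\Gamma_a$ be the true covariance of $y^a$. It is invertible because $1-\phi$ is a nonzero trigonometric polynomial. By Step 1, $\Gamma\succeq\Gamma_a+\Gamma_s+e^{-L}\Gamma_\star$. By (\ref{eq:sub}),
$$\|\tilde y\|^2_\Gamma\le\|y^a\|^2_{\Gamma_a}+4\sum_k|a_k|^2+\kappa e^L\|y^r\|^2\le\|y^a\|^2_{\Gamma_a}+\kappa .$$

We now compare $\|y^a\|^2_{\Gamma_a}$ with $\|\tilde y\|^2_{\Gamma_\star}$. Neither involves $\Omega$. Let $M_a=\Gamma_\star^{-1/2}\Gamma_a\Gamma_\star^{-1/2}\preceq I$. The two quantities are the squared norms of the standard Gaussian vectors $\zeta=M_a^{-1/2}\Gamma_\star^{-1/2}y^a$ and $\zeta_\star=\Gamma_\star^{-1/2}\tilde y$. The cross-covariance $\Gamma_m$ of $y^a$ and $\tilde y$ has symbol $H\diag(1-\phi,1,\dots,1)H^*$. Hence $0\preceq\Gamma_m\preceq\Gamma_\star$ and $\tr(\Gamma_\star-\Gamma_m)\le\kappa T\Delta$. The matrix $W=\mathbb{E}\zeta\zeta_\star^\top$ then satisfies
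$$\tr W=\tr\big(M_a^{-1/2}\,\Gamma_\star^{-1/2}\Gamma_m\Gamma_\star^{-1/2}\big)\ge\tr(\Gamma_\star^{-1}\Gamma_m)\ge Td-\kappa L .$$
So the centered Gaussian quadratic form $\|\zeta\|^2-\|\zeta_\star\|^2$ has variance $4(Td-\|W\|_F^2)\le8(Td-\tr W)\le\kappa L$. By Bernstein's inequality for weighted sums of $\chi^2$ variables, such a form exceeds $\kappa\log T$ standard deviations with probability at most $T^{-5}$. Outside these events,
\begin{equation}\label{eq:quad}
\|\tilde y\|^2_\Gamma\le\|\tilde y\|^2_{\Gamma_\star}+\kappa\sqrt L\log T .
\end{equation}

\medskip\noindent{\it Step 4: the determinant.} We construct sequences concentrated on $I_1$, as an explicit substitute for those of Slepian \cite{slepian1978}. Let $\varpi$ be the convolution of the indicator of $[n_\star+1,T-pL]$ with the coefficients of $\mathcal{D}^L$. It is supported in $[n_\star+1,T]$. Since $L\ge n_\star$, it equals one on $T_1=T-2pL\ge(1-2\gamma)T$ consecutive integers. By (\ref{eq:dir}), its Fourier transform is at most $Te^{-2L}$ in modulus outside $[-\gamma\Delta,\gamma\Delta]$. Consider the sequences
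$$q_t=\varpi_t\sum_{\omega}\beta_\omega e^{i\omega t},\qquad\omega\in\frac{2\pi}{T_1}\mathbb{Z}\cap I_{1-\gamma},\quad\beta_\omega\in\mathbb{C}.$$
By orthogonality on those $T_1$ integers, $\|q\|^2\ge T_1\sum|\beta_\omega|^2\ge(\sum|\beta_\omega|)^2$. These sequences therefore form a space of dimension at least $(1-3\gamma)\Delta T/\pi-1$. Their Fourier transforms $\hat q(\omega)=\sum_tq_te^{-i\omega t}$ satisfy $|\hat q|\le Te^{-2L}\|q\|$ outside $I_1$. By (\ref{eq:count}), the subspace $\mathcal{V}$ on which $\hat q$ vanishes at every point of $\Omega\cap I_1$ has dimension at least $8\gamma\Delta T/\pi-4\ge L$.

Let $\mu$ be the spectral measure of the first coordinate of $v$. It has density $f+2e^{-L}$ with respect to $d\omega/2\pi$, and atoms of mass $1/2$ at $\pm\Omega$. For $q\in\mathcal{V}$, splitting the integral between $I_1$ and its complement gives
$$\int|\hat q|^2d\mu\le\left(3e^{-L}+(2+|\Omega|)T^2e^{-4L}\right)\|q\|^2\le4e^{-L}\|q\|^2 .$$
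Let $\chi(\omega)=\det(I-e^{-i\omega}F_\star)$, so that $c\le|\chi|\le\kappa$. The filter $\chi\,\mathbf{e}_1^\top H^{-1}$ has lags in $[0,n_\star]$. Applying it to $\tilde y$ and taking the inner product with $q$ thus defines a linear functional of $\tilde y_1,\dots,\tilde y_T$. Its variance is $\int|\hat q\chi|^2d\mu\le\kappa e^{-L}\|q\|^2$ under the candidate, and at least $c\|q\|^2$ under the true model. By the Courant--Fischer theorem, $\Gamma_\star^{-1}\Gamma$ has $L$ eigenvalues that are at most $\kappa e^{-L}$.

In the other direction, $\Gamma\preceq(1+2e^{-L})\Gamma_\star+\Gamma_s$, where $\Gamma_s$ has rank at most $\kappa_1L$ and norm at most $\kappa T^2$. So at most $\kappa_1L$ eigenvalues of $\Gamma_\star^{-1}\Gamma$ exceed $1+2e^{-L}$, and none exceeds $\kappa T^2$. It follows that
$$\log\det(\Gamma_\star^{-1}\Gamma)\le-L^2+\kappa L\log T .$$
We insert this bound and (\ref{eq:quad}) in (\ref{eq:cand}). The failure probability is at most $3T^{-5}$ for each $L$, and a union bound completes the proof.\hfill$\Box$

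\subsection{Proof of Proposition \ref{prop:upper}}

Let $w_t=(u_t,e_t)$, and let $E$ be the $T\times d$ matrix with rows $e_t$. We work on $\mathcal{G}$, where $\|E\|_F^2\le2dT$, and on the event of Proposition \ref{prop:cancel}, applied with $\epsilon/2$ in place of $\epsilon$. For $(h,g)\in\cH_N$, let $R=E-X(h,g)$, with rows $R_t$, and define
$$G(h,g,\Sigma)=\|E\|_F^2-\sum_tR_t^\top\Sigma^{-1}R_t-T\log\det\Sigma .$$
When $R$ has full column rank, the maximum over $\Sigma$ is attained at $\hat\Sigma=R^\top R/T$, and equals
$$G(h,g)=\|E\|_F^2-Td-T\log\det\hat\Sigma .$$

\medskip\noindent{\it Step 1: reduction to $\cH_N$.} Let $\theta\in\Theta_n$, and let $\hat x_1$ attain the maximum in $\bar\ell_T(\theta)$. The joint state $(\hat x_t,x_t)$ has dimension less than $N$ and is driven by $w_t$. Its transition matrix is block triangular, with stable diagonal blocks $F$ and $A_\star$. Hence $C\hat x_t-C_\star x_t=X_t(h,g)$ for some $(h,g)\in\cH_N$, where $h$ depends only on $\theta$ and $g$ accounts for the initial states. We have $r_t=R_t$ and $\cE_T(\theta)=\cE(h)$.

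By (\ref{eq:innov}) and (\ref{eq:sub}), $-2\ell_T(\theta_\star)\le Td\log2\pi+\kappa+\|E\|_F^2+\|x_1\|_S^2$. The last term is $\chi^2$ with at most $n_\star$ degrees of freedom. So with probability at least $1-T^{-4}$, for all $\theta$,
\begin{equation}\label{eq:red}
\lambda_T(\theta)\le G(h,g,\Sigma)+\kappa\log T .
\end{equation}

\medskip\noindent{\it Step 2: residuals are not too small.} We claim that, except with probability $T^{-4}$, for all $N\le cT$, $Z\in\{T,2T,4T,\dots\}$, $(h,g)\in\cH_N$ and unit vectors $v\in\mathbb{R}^d$,
\begin{equation}\label{eq:smin}
\cE(vv^\top h)\le Z\quad\Longrightarrow\quad\|Rv\|\ge1/Z .
\end{equation}
Suppose that this fails. Replace $(h,g)$ by $(vv^\top h,vv^\top g)\in\cH_N$, which does not change $Rv$. Then $\|X\|_F=\|Xv\|\le T$, and by (\ref{eq:lip}) the coefficients lie in $[-Z^2,Z^2]$. Take $Z^{-3}$-nets of the pairs with coefficients in this range and of the unit sphere. By Lemma \ref{lem:net}, their product has at most $Z^{8\nu N+4d}\le Z^{T/2}$ points. By (\ref{eq:lip}), one of them satisfies $\|Rv\|\le3/Z$. At a fixed point, $v^\top R_t$ is Gaussian with variance one given $w_1,\dots,w_{t-1}$, so this event has probability at most $(3/Z)^T$. Summing $(9/Z)^{T/2}$ over $N$ and $Z$ proves the claim.

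\medskip\noindent{\it Step 3: proof of (i).} We use the entropy method for likelihood ratios, see e.g. \cite{wong1995}. Suppose that $\cE(h)\le Z$ and $G(h,g)\ge0$. By (\ref{eq:smin}), $\hat\Sigma\succeq Z^{-3}I$. The inequality $G\ge0$ gives $\det\hat\Sigma\le e^d$, so $\hat\Sigma\preceq Z^{3d}I$. By (\ref{eq:lip}), the coefficients of $(h,g)$ are then at most $Z^\kappa$ in modulus. On the region defined by these bounds, $G(h,g,\Sigma)$ is Lipschitz in the coefficients and in $\Sigma$, with a constant that is a fixed power of $Z$. By Lemma \ref{lem:net}, it is approximated to within one by its values on a deterministic set of at most $Z^{\kappa N}$ triples.

For a fixed triple, $e^{G/2}$ is the product over $t$ of the density ratios of $\mathcal{N}(X_t,\Sigma)$ to $\mathcal{N}(0,I)$, evaluated at $e_t$. Since $X_t$ depends only on $w_1,\dots,w_{t-1}$, this product has mean one, and $\mathbb{P}(G\ge2x)\le e^{-x}$. A union bound over the triples, $N$ and $Z$ shows that, except with probability $T^{-4}$,
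\begin{equation}\label{eq:ent}
G(h,g)\le\kappa N\log(T+\cE(h))\qquad\text{for all }N\le cT\text{ and }(h,g)\in\cH_N .
\end{equation}
With (\ref{eq:red}), this proves (i).

\medskip\noindent{\it Step 4: proof of (ii).} Let $v$ be a unit vector with $\|Rv\|\le1$. Then $\|Xv\|\le T$, and Proposition \ref{prop:cancel} gives $\cE(vv^\top h)\le e^{\kappa N}T^2$. By (\ref{eq:smin}), we deduce that $\hat\Sigma\succeq(e^NT)^{-\kappa}I$ for every $(h,g)\in\cH_N$. If $G(h,g)\ge0$, then $\det\hat\Sigma\le e^d$, so $\|\hat\Sigma\|$ and $\|X\|_F$ are at most $(e^NT)^\kappa$. A second application of Proposition \ref{prop:cancel} gives $\cE(h)\le(e^NT)^\kappa$. By (\ref{eq:ent}),
$$G(h,g)\le G_N:=\kappa N(N+\log T)\qquad\text{for all }(h,g)\in\cH_N .$$
With (\ref{eq:red}), this proves (ii).

\medskip\noindent{\it Step 5: proof of (iii).} Let $\Pi$ be the orthogonal projection on the column space of $X=X(h,g)$. Then $\Pi E=XW$ for some $d\times d$ matrix $W$. So $\Pi E=X(h',g')$ with $(h',g')=(W^\top h,W^\top g)\in\cH_N$, and
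$$\|\Pi E\|_F^2=G(h',g',I)\le G(h',g')\le G_N .$$
We have $R^\top R=E^\top(I-\Pi)E+(\Pi E-X)^\top(\Pi E-X)$. The first matrix is invertible by (\ref{eq:smin}), and has norm at most $2dT$. Using $\det(I+Y)\ge1+\tr Y$ for $Y\succeq0$, we obtain
\begin{equation}\label{eq:curv}
G(h,g)\le G_N-T\log\bigg(1+\frac{(\|X\|_F-\sqrt{G_N})_+^2}{2dT}\bigg).
\end{equation}
If $\lambda_T(\theta)\ge-2$, then (\ref{eq:red}) gives $G(h,g)\ge-G_N$, after enlarging the constant in $G_N$. Hence
$$(\|X\|_F-\sqrt{G_N})_+^2\le2dT(e^{2G_N/T}-1)\le4dG_Ne^{2G_N/T}.$$
Since $G_N/T\le\kappa N$, we get $\|X\|_F^2\le e^{\kappa N}\log T$. Proposition \ref{prop:cancel} and $\log T\le T^{\epsilon/2}$ yield (iii).

\medskip\noindent{\it Step 6: proof of (iv).} Let $n<n_\star$, so that $N\le2n_\star$. Let $P_\theta(z)=zC(I-zF)^{-1}[B\ K]$ be the transfer function of the predictor. Then $h=(P_\theta-P_{\theta_\star})\Phi$, where $\Phi$ is the true transfer function from $w$ to $(u,y)$, and $\Phi(0)=I$. By Assumption \ref{ass}, the realization $(F_\star,[B_\star\ K_\star],C_\star)$ is minimal. The Hankel matrix of $P_{\theta_\star}$ with $n_\star$ block rows and columns thus has rank $n_\star$, while that of $P_\theta$ has rank at most $n$. By Weyl's inequality, the first $2n_\star$ Taylor coefficients of $P_\theta-P_{\theta_\star}$ have total norm at least $c$.

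Write $h=p/q$. The first $2n_\star$ Taylor coefficients of $\Phi^{-1}$ and of $1/q$ are bounded by $\kappa$, so $\sum_k\|p_k\|_F^2\ge c$. For $t>N+1$, we have $\sum_kq_kX_{t-k}=\sum_kp_kw_{t-k}$, and $\sum_k|q_k|\le2^N$. Except with probability $e^{-cT}$, the Gram matrix of the vectors $(w_{t-1},\dots,w_{t-N})$, $N+1<t\le T$, whose dimension is bounded, is at least $\frac T2I$. Hence $\|X\|_F^2\ge cT$. Now (\ref{eq:curv}) and (\ref{eq:red}) give (iv). The exceptional probabilities sum to less than $T^{-3}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}

We work on the events of Propositions \ref{prop:lower} and \ref{prop:upper}. Recall that $\Lambda_T$ is nondecreasing, and note that $\Lambda_T(n_\star)\ge0$.

The upper bound in (a) is Proposition \ref{prop:upper}(ii). For the lower bound, let $\kappa_2$ be a large constant. If $n\ge\kappa_2\log T$, Proposition \ref{prop:lower}(ii) with $L=\lfloor(n-n_\star)/\kappa_1\rfloor$ gives $\Lambda_T(n)\ge L^2/2\ge cn^2$. If $n_\star+2\le n<\kappa_2\log T$, Proposition \ref{prop:lower}(i) with $k=\lfloor(n-n_\star)/2\rfloor\ge cn$ gives $\Lambda_T(n)\ge cn\log T$. In each case, the bound is at least a constant multiple of $n^2+n\log T$.

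A fitted model satisfies $\lambda_T(\hat\theta_n)\ge\Lambda_T(n)-2$. For $n\ge n_\star$, this is at least $-2$, and (b) follows from Proposition \ref{prop:upper}(iii). Finally, (a) and Proposition \ref{prop:upper}(i) give $cn^2-2\le\kappa n\log(T+\cE_T(\hat\theta_n))$. This implies (c) when $n$ exceeds a large enough multiple of $\log T$.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:order}}

We work on the same events.

(a) By Theorem \ref{thm:main}, $\Lambda_T(\bar n)\ge2c_1\bar n^2$ for some constant $c_1>0$. If $\pen(\bar n)\le c_1\bar n^2$, the definition of $\hat n$ gives
$$\Lambda_T(\hat n)\ge\Lambda_T(\bar n)-\pen(\bar n)\ge c_1\bar n^2 .$$
Since $\bar n\ge\log T$, Proposition \ref{prop:upper}(ii) gives $\Lambda_T(\hat n)\le\kappa(\hat n+n_\star+1)\bar n$. Hence $\hat n\ge c\bar n$. Proposition \ref{prop:upper}(i) gives $c_1\bar n^2-2\le\kappa\bar n\log(T+\cE_T(\hat\theta_{\hat n}))$, and the bound on the prediction error follows.

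(b) Let $n_\star<n\le\bar n$. We have $\alpha+\beta n\ge\frac n{\bar n}(\alpha+\beta\bar n)\ge\kappa n$ and $\alpha+\beta n\ge\kappa\log T$. Therefore
$$\pen(n)-\pen(n_\star)\ge(n-n_\star)(\alpha+\beta n)\ge\frac{\kappa\,n(n+\log T)}{2(n_\star+1)} .$$
By Proposition \ref{prop:upper}(ii), this exceeds $\Lambda_T(n)\ge\Lambda_T(n)-\Lambda_T(n_\star)$ when the constant $\kappa$ in the hypothesis is large enough. Hence $\hat n\le n_\star$. For $n<n_\star$, Proposition \ref{prop:upper}(iv) gives $\Lambda_T(n)\le-c_2T$ for some constant $c_2>0$. On the other hand, $\pen(n_\star)\le(\alpha+\beta)n_\star^2<c_2T$ when the constant $c$ in the hypothesis is small enough. Hence $\hat n=n_\star$.\hfill$\Box$

\end{document}
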